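\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}[1]{\mathrm{E}\{#1\}}
\newcommand{\Gma}{\tilde{\Gamma}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{^{\top}}

\title{A short proof of the correlation bound\\
for linear systems with correlated disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the correlation bound of Fiacchini and Alamo.
The bound concerns stable linear discrete-time systems whose disturbance has
bounded second moments, and squared correlations bounded by a constant plus a
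decaying exponential. The proof is one norm estimate. It needs no additional
hypothesis, and its constant is never larger than the original one. The same
estimate leads to the best constant that is valid in all dimensions. The
associated probabilistic reachable and invariant sets are then obtained from a
minimum-energy argument. One invariance statement in the arXiv version of their
paper is shown to be false, and a corrected form is proved.
\end{abstract}

\section{Introduction}

Stochastic model predictive control often handles chance constraints by means of
sets that contain the prediction error with a prescribed probability, see
\cite{mesbah,hewingPRS}. For a linear system such sets can be built from a bound
on the second moment of the state. If the disturbance has zero mean and is
uncorrelated in time, a Lyapunov recursion provides this bound. Otherwise, the
cross terms between state and disturbance have to be estimated as well.

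Probabilistic invariant sets for linear systems are studied in \cite{kofman}.
The work \cite{hewingCorr} derives probabilistic invariance from robust
invariance for uncorrelated disturbances, and \cite{griffioen} carries this
principle over to state-dependent noise. Reachable sets for correlated sequences
are considered in \cite{hewingInd}. Fiacchini and Alamo \cite{FA,FAjournal}
treat the case in which only bounds on the correlation matrices are available.
They collect the cross terms in one matrix, the correlation bound, which is
applied to predictive control in \cite{chaouach}.

The main result of \cite{FA} is its Proposition~1, an explicit correlation
bound. It is through this result that the assumptions on the correlation
matrices enter the construction of the sets. Its proof, the only one known to
us, completes a weighted matrix square for each pair of time instants and then
carries three matrix series through a chain of semidefinite inequalities. We
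show that this can be avoided. In coordinates where the second moment bound is
the identity, the hypotheses bound the norms of the two factors of each cross
term, and it is enough to multiply them. This proves the result in full
(Proposition~\ref{prop:main}) and also leads to the optimal dimension-free
constant (Corollary~\ref{cor:opt}).

The passage from the correlation bound to the sets is also shortened, in
Section~\ref{sec:sets}, where Proposition~2 and Property~3 of \cite{FA} are
recovered. Proposition~3 of \cite{FA} cannot be recovered as stated, since
Section~\ref{sec:counter} gives counterexamples to it. It is replaced by
Proposition~\ref{prop:ell}. No result of \cite{FA} is used in the proofs. All
statement numbers and comparisons refer to the arXiv version \cite{FA}, and no
claim is made about the text of the revised journal version \cite{FAjournal}.

\emph{Notation:} The Euclidean norm is $|\cdot|$ and the induced matrix norm is
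$\|\cdot\|$, so that $XX\T\preceq cI$ is equivalent to $\|X\|^2\le c$. Here
$\preceq$ is the semidefinite order on symmetric matrices. For $\Gamma\succ0$,
the symmetric positive square root is $\Gamma^{1/2}$, and
$\B(\Gamma,r)=\{\Gamma^{1/2}u:\ |u|^2\le r\}$. Sums of sets are Minkowski sums.
The chi-squared distribution function with $n$ degrees of freedom is $\chi^2_n$.

\section{Correlation bound}

The system under study is
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+w_k,\qquad k\ge0,
\end{equation}
with $x_k\in\R^n$. The random vectors $w_k\in\R^n$ have finite second moments,
and $\Gamma_{i,j}=\E{w_iw_j\T}$. They need not be centred, independent or
stationary. Let $z_k$ be the solution of \eqref{eq:sys} that starts at the
origin, so that $x_k=A^kx_0+z_k$. Then
\begin{equation}\label{eq:moment}
\E{z_{k+1}z_{k+1}\T}=A\,\E{z_kz_k\T}A\T+M_k,
\end{equation}
where $M_k=A\,\E{z_kw_k\T}+\E{w_kz_k\T}A\T+\Gamma_{k,k}$.

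\begin{definition}[Correlation bound \cite{FA}]
A symmetric matrix $\Gamma_w$ is a correlation bound of $\{w_k\}$ for $A$ if
$M_k\preceq\Gamma_w$ for every $k\ge0$.
\end{definition}

\subsection{Computation of a correlation bound}

The main result follows. Its last sentence is Proposition~1 of \cite{FA}.

\begin{proposition}\label{prop:main}
Let $\Gma\succ0$, $\alpha,\beta\ge0$, $\gamma\in(0,1)$, $\eta\in[0,1)$,
$\varphi\ge1$ and a symmetric matrix $S$ satisfy
\begin{gather}
\Gamma_{i,i}\preceq\Gma,\qquad
\Gamma_{i,j}\Gma^{-1}\Gamma_{i,j}\T\preceq(\alpha+\beta\gamma^{j-i})\Gma
\qquad(0\le i\le j),\label{eq:w}\\
S\preceq\Gma\preceq\varphi S,\qquad ASA\T\preceq\eta S.\label{eq:A}
\end{gather}
Set $c_j=\sqrt{\varphi\eta^j(\alpha+\beta\gamma^j)}$ and
$\kappa=1+2\sum_{j\ge1}c_j$. Then $\kappa\Gma$ is a correlation bound of
$\{w_k\}$ for $A$, and for every $p\in(\eta,1)$
\begin{equation}\label{eq:kp}
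\kappa\le\kappa_p:=\alpha\varphi\frac{\eta}{p-\eta}
+\beta\varphi\frac{\gamma\eta}{p-\gamma\eta}+\frac{p}{1-p}+1 .
\end{equation}
In particular, every $\Gamma_w\succeq\kappa_p\Gma$ is a correlation bound.
\end{proposition}

\begin{proof}
The change of coordinates $x\mapsto Tx$, with $T=\Gma^{-1/2}$, sends $A$ to
$TAT^{-1}$ and each matrix $X$ among $\Gamma_{i,j},\Gma,S,M_k$ to $TXT$. Hence
one may assume $\Gma=I$. Then \eqref{eq:w} says that $\|\Gamma_{k,k}\|\le1$ and
$\|\Gamma_{k-j,k}\|^2\le\alpha+\beta\gamma^j$, while \eqref{eq:A} gives
$\|A^j\|^2\le\varphi\eta^j$, because
\begin{equation}\label{eq:powers}
A^j(A^j)\T\preceq\varphi A^jS(A^j)\T\preceq\varphi\eta^jS\preceq\varphi\eta^jI .
\end{equation}
Since $Az_k=\sum_{j=1}^kA^jw_{k-j}$,
\begin{equation}\label{eq:key}
\|M_k\|\le\|\Gamma_{k,k}\|+2\sum_{j=1}^k\|A^j\|\,\|\Gamma_{k-j,k}\|\le\kappa ,
\end{equation}
and so $M_k\preceq\kappa I$. Summing $2c_j\le c_j^2p^{-j}+p^j$ over $j\ge1$
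gives \eqref{eq:kp}.
\end{proof}

The expansion of $z_k$ and the standard estimate \eqref{eq:powers} also appear
in \cite{FA}. The rest of the matrix argument given there is replaced by
\eqref{eq:key}. The last line of the proof is the scalar counterpart of the
matrix square in \cite{FA}, and it serves only to compare the two constants. It
shows that the parameter $p$ costs exactly
\[
\kappa_p-\kappa=\sum_{j\ge1}p^{-j}(c_j-p^j)^2 .
\]
Thus the minimization over $p$ in \cite{FA} can be dropped. The series defining
$\kappa$ is geometric if $\alpha\beta=0$. In general
$c_{j+1}\le\sqrt\eta\,c_j$, so that
$\sum_{j>N}c_j\le c_N\sqrt\eta/(1-\sqrt\eta)$.

\begin{remark}
The matrix $S$ can be kept in the bound. With $\Gma=I$, omitting the last step
of \eqref{eq:powers} gives, for every $v\in\R^n$,
\[
2v\T A^j\Gamma_{k-j,k}v\le2c_j\sqrt{v\T Sv}\,|v|
\le c_j^2p^{-j}\,v\T Sv+p^j|v|^2 .
\]
After summation, it follows that
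$\big(\frac{\alpha\eta}{p-\eta}+\frac{\beta\gamma\eta}{p-\gamma\eta}\big)
\varphi S+\frac1{1-p}\Gma$ is a correlation bound. This is Corollary~1 of
\cite{FA}, provided that the matrix called $S$ there is read as $\varphi S$,
which is the scaling of the semidefinite program preceding that corollary.
\end{remark}

The next statement is not needed in the sequel. It shows that nothing is lost in
\eqref{eq:key} in the worst case.

\begin{corollary}\label{cor:opt}
Fix $\alpha,\beta,\gamma,\eta,\varphi$ as in Proposition~\ref{prop:main}, and
let $r_j=\min\{1,\sqrt{\alpha+\beta\gamma^j}\}$. The least number $\kappa^*$
such that \eqref{eq:w} and \eqref{eq:A} imply, in every dimension, that
$\kappa^*\Gma$ is a correlation bound is
\[
\kappa^*=r_0+2\sum_{j\ge1}r_j\sqrt{\varphi\eta^j}.
\]
In particular, $\kappa^*=\kappa$ if $\alpha+\beta=1$.
\end{corollary}

\begin{proof}
Take $\Gma=I$. By the Cauchy--Schwarz inequality, $|u\T\Gamma_{i,j}v|\le1$ for
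unit vectors $u,v$. Hence \eqref{eq:w} is equivalent to
$\|\Gamma_{i,j}\|\le r_{j-i}$ for all $i\le j$, and the first inequality in
\eqref{eq:key} gives $\|M_k\|\le\kappa^*$.

For the converse, suppose $r_0>0$, since otherwise $M_k=0$ and $\kappa^*=0$. Fix
$k\ge1$, let $e_0,\dots,e_k$ be the standard basis of $\R^{k+1}$, and define
\[
Ae_0=0,\qquad Ae_1=\sqrt{\varphi\eta}\,e_0,\qquad
Ae_j=\sqrt\eta\,e_{j-1}\quad(2\le j\le k).
\]
For $S=\mathrm{diag}(1,\varphi^{-1},\dots,\varphi^{-1})$ one has
$ASA\T=\eta(S-\varphi^{-1}e_ke_k\T)$, so \eqref{eq:A} holds. Let $\xi$ be a
standard normal variable. Put $w_{k-j}=r_0^{-1/2}r_j\,\xi e_j$ for
$0\le j\le k$, and $w_i=0$ for $i>k$. As $r_j$ is nonincreasing,
\[
\|\Gamma_{k-j,k-l}\|=r_jr_l/r_0\le r_j\le r_{j-l}\qquad(0\le l\le j\le k),
\]
so \eqref{eq:w} holds. Finally, $\Gamma_{k-j,k}=r_je_je_0\T$ and
$A^je_j=\sqrt{\varphi\eta^j}\,e_0$ for $1\le j\le k$. Therefore
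$e_0\T M_ke_0=r_0+2\sum_{j=1}^kr_j\sqrt{\varphi\eta^j}$, which tends to
$\kappa^*$ as $k\to\infty$.
\end{proof}

\section{Probabilistic reachable and invariant sets}\label{sec:sets}

For $r>0$ let $\epsilon(r)=\min\{1,n/r\}$. If the $w_k$ are jointly Gaussian
with zero mean, all the results of this section also hold with
$\epsilon(r)=1-\chi_n^2(r)$.

In \cite{FA}, as in \cite{griffioen}, an inclusion between an ellipsoid and a
sum of two ellipsoids is propagated by induction. Here all the time steps are
treated at once, by replacing the actual disturbance with the input of least
energy that produces the same state. The Gramian formula for this input is
classical, and its two-block case underlies Property~1 of \cite{FA}. The
probability estimate is the usual proof of the multivariate Chebyshev inequality
\cite{chen,navarro}.

\begin{property}\label{pr:energy}
Let $\Gamma_w\succ0$ be a correlation bound of $\{w_k\}$ for $A$, and let
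$k\ge1$. There is a random vector $u=(u_0,\dots,u_{k-1})\in\R^{nk}$ such that
\[
z_k=\sum_{j=0}^{k-1}A^j\Gamma_w^{1/2}u_j,\qquad
\Pr\{|u|^2>r\}\le\epsilon(r)\quad\text{for all }r>0 .
\]
\end{property}

\begin{proof}
Let $G=[\,\Gamma_w^{1/2}\ \ A\Gamma_w^{1/2}\ \cdots\ A^{k-1}\Gamma_w^{1/2}\,]$
and $P=GG\T\succ0$. By \eqref{eq:moment},
\[
\E{z_kz_k\T}=\sum_{j=0}^{k-1}A^jM_{k-1-j}(A^j)\T\preceq P ,
\]
so $y=P^{-1/2}z_k$ has second moment $C\preceq I$. The vector $u=G\T P^{-1}z_k$
satisfies $Gu=z_k$ and $|u|=|y|$. Thus $\E{|u|^2}=\mathrm{tr}\,C\le n$, and
Markov's inequality applies. In the Gaussian case, $y$ has the law of $C^{1/2}g$
with $g$ standard normal in $\R^n$, and $|C^{1/2}g|\le|g|$.
\end{proof}

\subsection{Probabilistic reachable sets}

\begin{definition}[Probabilistic reachable sets]
Borel sets $\Omega_k\subseteq\R^n$, $k\ge0$, are probabilistic reachable sets of
\eqref{eq:sys} with violation level $\epsilon$ if
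$\Pr\{x_k\notin\Omega_k\}\le\epsilon$ whenever $x_0\in\Omega_0$ and $k\ge1$.
\end{definition}

Proposition~2 of \cite{FA} is now immediate.

\begin{proposition}\label{prop:reach}
Let $\Gamma_w\succ0$ be a correlation bound of $\{w_k\}$ for $A$, and let $r>0$.
The sets $\cR_0=\{0\}$, $\cR_{k+1}=A\cR_k+\B(\Gamma_w,r)$ are probabilistic
reachable sets with violation level $\epsilon(r)$.
\end{proposition}

\begin{proof}
If $|u|^2\le r$ in Property~\ref{pr:energy}, then $|u_j|^2\le r$ for each $j$,
and hence $z_k\in\sum_{j<k}A^j\B(\Gamma_w,r)=\cR_k$.
\end{proof}

\subsection{Probabilistic invariant sets}

\begin{definition}[Probabilistic invariant set \cite{kofman,hewingCorr}]
A Borel set $\Omega\subseteq\R^n$ is probabilistic invariant for \eqref{eq:sys}
with violation level $\epsilon$ if $\Pr\{x_k\notin\Omega\}\le\epsilon$ whenever
$x_0\in\Omega$ and $k\ge1$.
\end{definition}

The following link with robust invariance originates in \cite{hewingCorr}. For
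ellipsoids, it is Property~3 of \cite{FA}.

\begin{property}\label{pr:inv}
Let $\Gamma_w\succ0$ be a correlation bound of $\{w_k\}$ for $A$, and let $r>0$.
Every Borel set $\Omega$ with $A\Omega+\B(\Gamma_w,r)\subseteq\Omega$ is
probabilistic invariant with violation level $\epsilon(r)$.
\end{property}

\begin{proof}
Iterating the inclusion gives $A^k\Omega+\cR_k\subseteq\Omega$. So
$x_k=A^kx_0+z_k$ lies in $\Omega$ when $x_0\in\Omega$ and $z_k\in\cR_k$, and
Proposition~\ref{prop:reach} applies.
\end{proof}

It remains to consider the ellipsoids given by a Lyapunov inequality.

\begin{proposition}\label{prop:ell}
Let $\Gamma_w\succ0$ be a correlation bound of $\{w_k\}$ for $A$, and let
$W\succ0$ and $\lambda\in[0,1)$ satisfy
\begin{equation}\label{eq:W}
AWA\T+\Gamma_w\preceq W,\qquad AWA\T\preceq\lambda W .
\end{equation}
For every $\rho>0$, the set $\B(W,\rho)$ is probabilistic invariant with
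violation level $\epsilon(\theta\rho)$, where
$\theta=(1-\sqrt\lambda)/(1+\sqrt\lambda)$.
\end{proposition}

\begin{proof}
By Property~\ref{pr:inv}, it is enough to show that
$A\B(W,\rho)+\B(\Gamma_w,\theta\rho)\subseteq\B(W,\rho)$. Both sides are compact
and convex, and the support function of $\B(\Gamma,r)$ is
$v\mapsto\sqrt{r\,v\T\Gamma v}$. Take $v$ with $v\T Wv=1$ and put
$t=\sqrt{v\T AWA\T v}$. By \eqref{eq:W}, $v\T\Gamma_wv\le1-t^2$ and
$t\le\sqrt\lambda$, whence $\theta\le(1-t)/(1+t)$. Therefore
\[
t+\sqrt{\theta\,v\T\Gamma_wv}\le t+(1-t)=1 .
\]
Multiplied by $\sqrt\rho$, this is the required inequality between the support
functions.
\end{proof}

\begin{remark}
Proposition~3 of \cite{FA} asserts this conclusion with $1-\lambda$ in place of
$\theta$. Its proof identifies the Pontryagin difference of $\B(W,\rho)$ and
$\B(W,\lambda\rho)$ with $\B(W,(1-\lambda)\rho)$. As $\rho$ is a squared radius,
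the difference is in fact $\B(W,(1-\sqrt\lambda)^2\rho)$. Repairing that step
alone yields the factor $(1-\sqrt\lambda)^2=(1-\lambda)\theta$, which
Proposition~\ref{prop:ell} improves to $\theta$.
\end{remark}

\section{Numerical examples}

The first example compares the two constants of Proposition~\ref{prop:main}. The
second one concerns the factor $\theta$ of Proposition~\ref{prop:ell}. Both are
scalar and require no simulation.

\subsection{Exponentially decaying correlation}

Let $A=0.9$, and let $w_k$ be a stationary first-order autoregressive sequence
with $\Gamma_{i,j}=2^{-|i-j|}$. Conditions \eqref{eq:w} and \eqref{eq:A} hold
with $\Gma=S=\varphi=\beta=1$, $\alpha=0$, $\gamma=0.25$ and $\eta=0.81$. Then
$c_j=0.45^j$ and $\kappa=29/11\approx2.64$. This is the least correlation bound,
because $M_k=1+2\sum_{j=1}^k0.45^j$. On the other hand,
$\kappa_p\ge1/(1-p)>5.26$ for every $p\in(\eta,1)$.

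\subsection{Violation level of an invariant interval}\label{sec:counter}

Let $\lambda\in(0,1)$, $A=\sqrt\lambda$ and $w_k=\sqrt{1-\lambda}\,\xi_k$, where
the $\xi_k$ are i.i.d.\ with zero mean and unit variance. Then
$\Gamma_w=1-\lambda$ is a correlation bound, and $W=1$ satisfies \eqref{eq:W}.
For $x_0=\sqrt\rho$,
\begin{equation}\label{eq:exit}
\Pr\{x_1\notin\B(W,\rho)\}\ge\Pr\{x_1>\sqrt\rho\}
=\Pr\{\xi_0>\sqrt{\theta\rho}\}.
\end{equation}

Take $\lambda=9/25$, so that $\theta=1/4$. If $\xi_0=\pm1$ with equal
probabilities and $\rho=15/4$, the right-hand side of \eqref{eq:exit} is $1/2$,
whereas Proposition~3 of \cite{FA} gives the level $1/((1-\lambda)\rho)=5/12$.
If $\xi_0$ is standard normal and $\rho=16$, the right-hand side is
$\Pr\{\xi_0>2\}>0.022$, whereas the level given there is
$\Pr\{|\xi_0|>3.2\}<0.002$. Hence both claims of that proposition fail.

More generally, for any $\lambda\in(0,1)$, no factor $\theta'>\theta$ depending
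only on $\lambda$ can replace $\theta$ in Proposition~\ref{prop:ell}. Choose
$\tau\in(\theta,\theta')$ and $s=\sqrt{\tau\rho}$. Let $\xi_0$ equal $s$ with
probability $1/(1+s^2)$, and $-1/s$ otherwise. This law has zero mean and unit
variance, and the right-hand side of \eqref{eq:exit} is $1/(1+\tau\rho)$, which
exceeds $1/(\theta'\rho)$ for large $\rho$. In the Gaussian case, as
$\rho\to\infty$, the logarithm of the right-hand side is asymptotic to
$-\theta\rho/2$, while that of $1-\chi_1^2(\theta'\rho)$ is asymptotic to
$-\theta'\rho/2$. So the Gaussian level fails too.

\section{Conclusions}

The correlation bound of Fiacchini and Alamo has been derived, under the
original hypotheses, from the triangle inequality and the submultiplicativity of
the matrix norm. The resulting constant needs no tuning parameter $p$, and it is
the best dimension-free one when $\alpha+\beta=1$. Given a positive definite
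correlation bound, the reachable and invariant sets follow from one
minimum-energy representation of the state. For the ellipsoids defined by
\eqref{eq:W}, the factor $1-\lambda$ of \cite{FA} has to be replaced by
$(1-\sqrt\lambda)/(1+\sqrt\lambda)$.

\end{document}
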